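# Embedding n Images under Low-Dimensional Earth-Mover Distance with Distortion √(log n)·(log log nΔ)^{O(1)}

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk and Thaper embedded the Earth-Mover Distance (EMD) into $\ell_1$ with distortion $O(\log\Delta)$, when the feature space has fixed dimension and aspect ratio $\Delta$. This bound is now known to be optimal for a map that must handle all possible images. We show that a given collection of images can do much better.

In any fixed dimension, every collection of $n$ images embeds into Euclidean space, and hence into $\ell_1$, with distortion $O(\sqrt{\log n}\,(\log\log n\Delta)^7)$. The map depends on the collection, and the guarantee holds for every pair in it. For images consisting of $s$ unit-weight points, $\Delta$ can be replaced by $s$. When $n$ and $\Delta$ are polynomially related, this is a nearly quadratic improvement over the previous bounds. In that range it is optimal for Euclidean space up to a power of $\log\log n$.

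## 1 Introduction

A standard way to compare two images is to represent each by a weighted set of features in $\mathbb R^k$, and to compute the least work needed to move one set onto the other. This is the Earth-Mover Distance [RTG00]. Most tools for organizing large data sets operate on vectors, so one would like to replace images by vectors while approximately keeping their distances. Two questions arise:

- What distortion is needed to represent all images at once?
- What distortion is needed to represent the $n$ images of a given database?

For $\ell_1$, the first question is settled. Indyk and Thaper [IT03], building on Charikar [Cha02], obtained distortion $O(\log\Delta)$ for fixed $k$. Here $\Delta$ is the ratio of the largest to the smallest distance between features. Naor and Schechtman [NS07] proved a lower bound of $\Omega(\sqrt{\log\Delta})$ in the plane. Gartland and Ostrovskii [GO26] raised it to $\Omega(\log\Delta)$, and [GORY26] extended the tight bound to grids of every dimension $k\ge2$. Embeddings for sets of $s$ points were studied in [AIK08, BI14]; their distortion bounds are at least logarithmic in $s$.

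For the second question, to our knowledge, only general tools were available. For $\ell_1$ one takes the better of $O(\log\Delta)$ and Bourgain's bound $O(\log n)$, which holds for every metric [Bou85]. For $\ell_2$ one takes the better of $O(\log n)$ and $O(\log\Delta\sqrt{\log n})$, the latter by composing [IT03] with [CNR24]. If $n$ and $\Delta$ are polynomially related, none of these improves on treating EMD as an arbitrary metric.

In this paper we obtain, for fixed $k$, distortion
$$O\big(\sqrt{\log n}\,(\log\log n\Delta)^7\big)$$
into both $\ell_2$ and $\ell_1$ (Theorem 1). This is $o(\log\Delta)$ whenever $\log n\le(\log\Delta)^{2-\delta}$ for a fixed $\delta>0$. It is $(\log n)^{1/2+o(1)}$ whenever $\Delta$ is at most quasi-polynomial in $n$. The vectors can be taken to have $O(\log n)$ coordinates. By [GO26], such a map must depend on the collection. It is defined only on the collection, and we make no claim about the time needed to answer new queries.

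**Our techniques.** The embedding of [IT03] routes mass along a random tree, and loses a logarithmic factor in doing so. We add portals to the tree, as in Arora's approximation scheme [Aro98]. The resulting network loses only a constant factor, but it has many flows for the same image, and we must choose among them. There are two main steps.

1. We choose a flow of least entropy, subject to a bound on its cost inside each subtree. (Analysts would call these bounds a Carleson condition.) We show that the square root of this flow depends on the image in a $\frac12$-Hölder way, up to a small additive error. The constant is polylogarithmic in the *depth* of the network.
2. Square roots separate two images well only when their distance is comparable to the diameter of the collection. To handle closer pairs, we average the square roots along a Markov chain and square them again. This splits the identity map into a few slowly varying pieces. Minimizing entropy a second time gives each piece a good Euclidean representation.

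**Euclidean embeddings of finite sets.** Distortion close to $\sqrt{\log n}$ is known for subsets of $\ell_1$ [ALN08, CNR24]. Naor and Ren [NR25] proved it for $L_p$ with fixed $p>2$, using the Mazur map on bounded sets; our square root is also a Mazur map. We use the theorem of [ALN08] for combining distance scales, and their localization argument.

The passage from Markov chains to single-scale embeddings follows Ding, Lee and Peres [DLP13], and averaging along a chain goes back to Ball [Bal92]. The result in [DLP13] concerns norms that embed uniformly into Hilbert space, which the planar transportation norm does not [NS07]. We bound the displacement of the chain by the entropy method of Nash [Nas58].

## 2 The embedding

Fix $k$. We consider collections $\mathcal P$ of $n\ge2$ distinct images of either of two types, each with a size parameter $M$.

**(a)** The images are nonnegative measures of equal total mass on a set in $\mathbb R^k$ whose nonzero Euclidean distances lie in $[1,\Delta]$. Here $M=\Delta$.

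**(b)** The images are multisets of exactly $s$ arbitrary points of $\mathbb R^k$. Here $M=s$.

We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for a constant $C$ depending at most on $k$.

**Theorem 1** *For every collection $\mathcal P$ of type (a) or (b) there is a map $\Psi:\mathcal P\to\ell_2$ such that, for all $P,Q\in\mathcal P$,*
$$\mathrm{EMD}(P,Q)\le\|\Psi(P)-\Psi(Q)\|_2\lesssim\sqrt{\ln n}\,\big(\ln\ln(16nM)\big)^7\,\mathrm{EMD}(P,Q).$$

Given the pairwise distances, a nearly optimal Euclidean embedding can be found by semidefinite programming [LLR95]. A Gaussian projection then maps it into $\ell_2^{O(\log n)}$ or $\ell_1^{O(\log n)}$ with constant loss (cf. [JL84]).

The factor $\sqrt{\ln n}$ is necessary for $\ell_2$. The subsets $\{3i+b_i:1\le i\le d\}$ of the line, for $b\in\{0,1\}^d$, form an isometric copy of the Hamming cube under EMD. Here $n=2^d$, $s=d$ and $\Delta\le3d$, and the Euclidean distortion is $\sqrt d$ [Enf69].

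### 2.1 From images to networks

A *network of depth at most $D$* is a finite rooted forest with at most $D$ nodes on each root-to-leaf path. Each node is joined to each of its proper ancestors by two opposite arcs of the same positive length. The lengths satisfy the triangle inequality on every root-to-leaf path.

A *flow* is a nonnegative vector $f$ indexed by the arcs. We measure flows by cost: arc $a$ carries $f_a/\mathrm{length}(a)$ units, so the total cost is the $\ell_1$ norm $|f|$. Let $\partial f$ be the vector of net outflows at the nodes. The linear map $\partial$ extends to signed vectors, and its range $X$ has the norm
$$\|z\|=\min\{|f|: f\ge0,\ \partial f=z\}.$$
Reversing negative entries shows that $\|\partial h\|\le|h|$ for signed $h$ too.

**Lemma 1** *There is $D\lesssim(\ln 2M)^{k+1}$ with the following property. For every $r>0$ there are a network of depth at most $D$ and a map $\iota:\mathcal P\to X$ such that $\|\iota P-\iota Q\|\lesssim\mathrm{EMD}(P,Q)$ for all $P,Q$, and $\|\iota P-\iota Q\|\ge r$ whenever $\mathrm{EMD}(P,Q)\ge r$.*

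**Proof:** For type (a), put $\varepsilon=1/(4\sqrt k)$ and $H=\Delta$. For type (b), put $\varepsilon=r/(4s\sqrt k)$ and $H=r$. Let $I=\lceil\log_2(H/\varepsilon)\rceil\lesssim\ln 2M$.

Take nested grids of sides $2^i\varepsilon$, $0\le i\le I$, with a common uniform random shift. Keep the cells that contain a feature of some image. A cell of level $0$ has one portal, its center. A cell of higher level is divided into $I^k$ equal subcubes, whose centers are its portals.

Arrange the portals of each cell in a path, and hang this path below the path of the parent cell. Hang the top-level paths below an extra root. The depth is at most $D=I^{k+1}+2$. An arc between portals $o,o'$ has length $\min(\|o-o'\|_2,H)+\varepsilon$, and an arc at the root has length $H+\varepsilon$. Send each feature $p$ to the center $\bar p$ of its level-$0$ cell.

Features $p,q$ are separated at level $i$ with probability $\lesssim\|p-q\|_2/(2^i\varepsilon)$. If they first share a cell at level $i\ge1$, the route through the portal of that cell nearest to $p$ has length at most $\|p-q\|_2+O(\varepsilon+2^i\varepsilon/I)$. If they never share a cell, the route through the root has length $O(H)$. If they share a level-$0$ cell, their distance is zero. So their expected network distance is
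$$\lesssim\|p-q\|_2\Big(1+\sum_{i=1}^I\frac{\varepsilon+2^i\varepsilon/I}{2^{i}\varepsilon}+\frac H{2^I\varepsilon}\Big)\lesssim\|p-q\|_2 .$$
Hence the expected cost of moving $P$ to $Q$ in the network is $\lesssim\mathrm{EMD}(P,Q)$.

For every shift, the network distance is at least $\min(\|\bar p-\bar q\|_2,H)$, and $\|p-\bar p\|_2\le\sqrt k\varepsilon/2$. For type (a), this distance is at least $\|p-q\|_2/2$. For type (b), an optimal network transport is a matching, and it costs at least $\min(r,\mathrm{EMD}(P,Q)-r/4)$. In both cases $\mathrm{EMD}(P,Q)\ge r$ forces cost at least $r/2$.

The network and the assignment of features to leaves have only finitely many outcomes. Take the disjoint union of these networks, and fix $P_0\in\mathcal P$. On each component, let $\iota P$ be the image of $P-P_0$, multiplied by twice the probability of that outcome. Then $\|\iota P-\iota Q\|$ is twice the expected cost. □

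### 2.2 One distance scale

From now on, $X$ is the space of a network of depth at most $D$. We fix $K\ge\max(2D,16)$ and put $\kappa=\ln K$. The following inequality is the core of the paper. It is proved in Sections 3 and 4, with an absolute constant.

**Theorem 2** *Let $Y\subset X$ be finite. Let $(x_t)_{t=0,1,\dots}$ be a stationary reversible Markov chain on $Y$, with positive stationary law $m$ and positive semidefinite transition operator $\Pi$. Let $(x,x')$ be a random pair of points of $Y$, and let $\Lambda>0$. Assume that:*

1. *the laws of $x$ and $x'$ are at most $3m$;*
2. *$\mathbb E\|\varphi(x)-\varphi(x')\|_2^2\le24\,\mathbb E\|\varphi(x_1)-\varphi(x_0)\|_2^2$ for every $\varphi:Y\to\ell_2$;*
3. *$\mathbb E\|x_t-x_0\|\le\Lambda\sqrt t$ for all $t\ge1$, and $\operatorname{diam}Y\le\Lambda\sqrt K$.*

*Then $\mathbb E\|x-x'\|\lesssim\kappa^6\Lambda$.*

Put $\Gamma=C_1\kappa^6$, where $C_1$ is a sufficiently large absolute constant.

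**Lemma 2** *Let $r>0$, and let $N\subset Y\subset X$ be finite and nonempty. Suppose that $\operatorname{diam}Y\le r\sqrt K/\Gamma$ and that every point of $Y$ is within $r/\Gamma$ of $N$. Put $L=\Gamma\sqrt{\ln(2|N|)}$. Then there is an $L$-Lipschitz map $\varphi:Y\to\ell_2$ such that $\|\varphi(y)-\varphi(y')\|_2\ge r$ whenever $\|y-y'\|\ge r$.*

**Proof:** Call a pair *far* if its distance is at least $r$. Consider arrays indexed by the unordered pairs of $Y$. The arrays of squared Euclidean distances form a closed convex cone. The arrays with entries in $[0,L^2\|y-y'\|^2]$, and at least $r^2$ on far pairs, form a nonempty compact box.

If $\varphi$ does not exist, some linear functional is nonnegative on the cone and negative on the box. Let $\nu$ be its positive part, and let $\mu$ be its negative part restricted to far pairs. Its maximum on the box is $L^2\sum\nu(y,y')\|y-y'\|^2-r^2\sum\mu(y,y')$. So we can scale $\mu$ to be the law of a random far pair $(x,x')$, and then
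$$\sum\nu(y,y')\|y-y'\|^2<r^2/L^2,\qquad \mathbb E\|\varphi(x)-\varphi(x')\|_2^2\le\mathcal E(\varphi,\varphi)\quad\text{for all }\varphi. \tag{1}$$
Here $\mathcal E(\varphi,\psi)=\sum\nu(y,y')\langle\varphi(y)-\varphi(y'),\psi(y)-\psi(y')\rangle$.

Let $m$ be the average of the law of $x$, the law of $x'$ and the uniform law on $Y$. Define
$$\mathcal L\varphi(y)=\frac1{m(y)}\sum_{y'}\nu(y,y')(\varphi(y')-\varphi(y)),$$
so that $\mathcal E(\varphi,\psi)=-\langle\varphi,\mathcal L\psi\rangle_m$. Let $(x_t)_{t\ge0}$ be the stationary chain with generator $\mathcal L$, and put $\Pi=e^{\mathcal L}$. We check the hypotheses of Theorem 2. The first is immediate.

For the second, split $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the component in the eigenspaces of $-\mathcal L$ with eigenvalue at most $1$. By (1),
$$\mathbb E\|\varphi_1(x)-\varphi_1(x')\|_2^2\le2\langle\varphi_1,(1-\Pi)\varphi_1\rangle_m .$$
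By the first hypothesis,
$$\mathbb E\|\varphi_2(x)-\varphi_2(x')\|_2^2\le12\langle\varphi_2,\varphi_2\rangle_m\le24\langle\varphi_2,(1-\Pi)\varphi_2\rangle_m .$$
Since $\mathbb E\|\varphi(x_1)-\varphi(x_0)\|_2^2=2\langle\varphi,(1-\Pi)\varphi\rangle_m$, the second hypothesis follows.

For the third, let $\pi:Y\to N$ be a nearest-point map. For $z\in N$, put $p_t^z=e^{t\mathcal L}\mathbf 1_{\pi^{-1}(z)}$ and $d_z(y)=\|y-z\|$. Note that $\sum_zp_t^z=1$. Define
$$R(t)=\mathbb E\|x_t-\pi(x_0)\|=\sum_z\langle p_t^z,d_z\rangle_m,\qquad h(t)=-\sum_z\langle p_t^z,\ln p_t^z\rangle_m\in[0,\ln|N|].$$
For $t>0$, on each connected component of the graph of positive weights $\nu$, the function $p_t^z$ is either positive or identically zero. We omit the zero terms. Then $R'=-\sum_z\mathcal E(p_t^z,d_z)$ and $h'=\sum_z\mathcal E(p_t^z,\ln p_t^z)$.

Each $d_z$ is $1$-Lipschitz, and $(p-q)^2\le(p-q)(\ln p-\ln q)\frac{p+q}2$ for $p,q>0$. So Cauchy–Schwarz and (1) give $R'\le(r/L)\sqrt{h'}$. Integrating,
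$$R(t)\le r/\Gamma+(r/L)\sqrt{t\ln|N|}.$$
Hence $\mathbb E\|x_t-x_0\|\le(2+\sqrt t)r/\Gamma$, and the third hypothesis holds with $\Lambda=3r/\Gamma$.

Theorem 2 now gives $r\le\mathbb E\|x-x'\|\lesssim r/C_1$, a contradiction for large $C_1$. □

### 2.3 All distance scales

We use three published facts.

- **Partitions** ([LS93, Bar96]; see [ALN08, §3.1]). For every $r>0$, a metric space with at most $n$ points has a random partition into parts of diameter $O(r\ln n)$ such that each closed ball of radius $r$ lies in one part with probability at least $1/2$.
- **Truncation** ([MN04, Lemma 5.2]). There is a $1$-Lipschitz map $G_r$ from $\ell_2$ to its sphere of radius $r$ that sends pairs at distance at least $r$ to pairs at distance at least $r/2$.
- **Gluing** ([ALN08, Theorem 4.1]). Let $\mathcal P$ be an $n$-point metric space. Suppose that for each $r>0$ and each $\mathcal S\subset\mathcal P$ with $|\mathcal S|\ge2$ there is a $1$-Lipschitz map $\mathcal P\to\ell_2$ that sends all pairs of $\mathcal S$ with distance in $[r,6r]$ to distance at least $r/(B\sqrt{\log|\mathcal S|})$. Then $\mathcal P$ embeds into $\ell_2$ with distortion $O(B\sqrt{\log n}\log\log n)$.

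**Proof of Theorem 1:** We may assume $n\ge16$. Take $K=C_2\max(D,(\ln n)^4)$, with $D$ from Lemma 1. For a large constant $C_2$, the parts of the random partition have diameter at most $r\sqrt K/\Gamma$. Also $\kappa\lesssim\ln\ln(16nM)$.

Fix $r$ and $\mathcal S$. Take $\iota$ from Lemma 1, put $N=\iota(\mathcal S)$, and partition $\iota(\mathcal P)$ at random. For each part $U$ that meets $N$, let
$$Y_U=\{y\in U:\operatorname{dist}(y,N\cap U)<r/\Gamma\}.$$
Let $\varphi_U$ be the map given by Lemma 2 for $N\cap U\subset Y_U$. The function
$$\chi_U(y)=\min\Big\{1,\frac{\operatorname{dist}(y,\iota(\mathcal P)\setminus U)}r\Big\}\cdot\max\Big\{0,1-\frac{\Gamma\operatorname{dist}(y,N\cap U)}r\Big\}$$
on $\iota(\mathcal P)$ is $(1+\Gamma)/r$-Lipschitz and vanishes outside $Y_U$. Hence $\psi_U=\chi_U\cdot(G_r\circ\varphi_U)$, extended by zero, has Lipschitz constant $O(\Gamma\sqrt{\ln|\mathcal S|})$. So does $\bigoplus_U\psi_U$, since each pair of points meets at most two parts.

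Let $y\in N$ and $\|y-y'\|\ge r$. With probability at least $1/2$, the part $U$ containing $y$ has $\chi_U(y)=1$. In that event, if $y'\notin Y_U$, then $\|\psi_U(y)-\psi_U(y')\|_2=r$. Otherwise, with $\theta=1-\chi_U(y')$, this distance is at least $\max(\theta r,\ r/2-\theta r)\ge r/4$.

Take the direct sum over all partitions, weighted by the square roots of their probabilities, and compose with $\iota$. After rescaling, this verifies the gluing hypothesis with $B\lesssim\kappa^6$. The theorem follows. □

## 3 Stable flows

In this section we choose flows that depend stably on their net outflow. Products and square roots of vectors are taken coordinatewise. For $F,G\ge0$, put $\mathrm{KL}(F,G)=\sum_a(F_a\ln(F_a/G_a)-F_a+G_a)$. We use the elementary inequalities
$$\|\sqrt F-\sqrt G\|_2^2\le\min\{|F-G|,\ \mathrm{KL}(F,G)\},\qquad |F-G|\le\|\sqrt F-\sqrt G\|_2\sqrt{2|F|+2|G|}. \tag{2}$$

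### 3.1 Local norms

Let $T_v$ consist of the node $v$ and its descendants. A set $S$ of nodes is *closed* if it is a union of such subtrees. The roots of its maximal subtrees are its *tops*. An arc $a$ *belongs to* its lower endpoint $v(a)$. The arcs belonging to a closed set $S$ are exactly those that touch $S$, and $f(S)$ denotes the sum of $f$ over them.

The *local norm* of $z\in X$ at $v$ is the seminorm
$$\|z\|_v=\min\{f(T_v): f\ge0,\ \partial f=z\text{ on }T_v\}.$$

A *capacity* is a nonnegative function $c$ on the nodes such that $c_v$ is at least the sum of $c$ over the children of $v$. For closed $S$, let $c(S)$ be the sum of $c$ over the tops of $S$, and let $|c|$ be its sum over the roots of the forest. Sums of capacities are capacities. The function $v\mapsto f(T_v)$ is a capacity for each flow $f$. So is $v\mapsto\|z\|_v$, because disjoint subtrees touch disjoint sets of arcs. Its total is $\|z\|$.

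**Lemma 3** *Let $S$ be closed, and let $f,g$ be flows. Suppose that $g$ is supported on the arcs of $S$ and $\partial g=\partial f$ on $S$. Then there is a flow $f'$ with $\partial f'=\partial f$ that equals $g$ on the arcs of $S$ and satisfies*
$$f'(T_v)\le f(T_v)+2g(T_v)\ \text{ for all }v,\qquad |f'-f|\le2f(S)+2g(S).$$

**Proof:** Add the reverse of $g$ to $f$. The result has zero net outflow on $S$. Process the nodes $u\in S$, children before parents. When $u$ is reached, all flow through it comes from and goes to proper ancestors. Replace each route $u'\to u\to u''$ by the arc $u'\to u''$, or delete it if $u'=u''$.

If the new arc belongs to $T_v$, so did both old arcs. Hence, by the triangle inequality, the cost in each subtree does not increase. At the end no flow touches $S$, and the other arcs have only gained flow, of total cost at most $f(S)+g(S)$. Now add $g$. □

We call this operation *grafting* $g$ into $f$.

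**Lemma 4** *Every $z\in X$ has a flow $g_z$ with $\partial g_z=z$, $|g_z|\le2\|z\|$, and $g_z(T_v)\le8\|z\|_v$ for all $v$.*

**Proof:** By induction on the height of a node $u$, we find a flow $g^u$ on the arcs of $T_u$ such that $\partial g^u=z$ on $T_u$, $|g^u|\le2\|z\|_u$, and $g^u(T_v)\le8\|z\|_v$ for $v\in T_u$. Summing over the roots then proves the lemma.

Let $f$ attain $\|z\|_u$. Let $S$ be the union of the subtrees $T_v\subset T_u$ with $f(T_v)>4\|z\|_v$. Then $u\notin S$. Let $g$ be the sum of the flows $g^v$ over the tops $v$ of $S$. Each top satisfies $|g^v|\le f(T_v)/2$, so $g(T_v)\le f(T_v)/2$ for all $v\in T_u\setminus S$.

Graft $g$ into $f$, and discard the arcs that do not touch $T_u$. For $v\in S$ the required bound is inherited from $g$. For $v\in T_u\setminus S$ the new cost in $T_v$ is at most $2f(T_v)\le8\|z\|_v$. At $u$ it is at most $2f(T_u)=2\|z\|_u$. □

### 3.2 Flows of least entropy

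Put $A=40\kappa$. A pair $(z,c)$, with $z\in X$ and $c$ a capacity, is *admissible* if $\|z\|_v\le c_v$ for all $v$. Define the reference flow $W=W(c)$ by $W_a=c_{v(a)}/K^3$. It is equal on opposite arcs, so $\partial W=0$. At most $2D$ arcs belong to a node, and $\sum_{u\in T_v}c_u\le Dc_v$. Hence $W(T_v)\le c_v/K$.

For an admissible pair, define
$$\mathcal F(z,c)=\{f+W:\ f\ge0,\ \partial f=z,\ f(T_v)\le Ac_v\text{ for all }v\},\qquad J_c(F)=\sum_aF_a\ln\frac{F_a}{W_a}.$$
The set $\mathcal F(z,c)$ is compact and convex, and it contains $g_z+W$. If $W_a=0$ then $F_a=0$, and we take the logarithm to be $0$. Every $F=f+W$ in the set satisfies
$$\partial F=z,\qquad F(T_v)\le(A+1)c_v,\qquad 0\le\ln(F_a/W_a)\le\ln(1+AK^3)\lesssim\kappa . \tag{3}$$
Since $t\le(1+t)\ln(1+t)\le t+t\ln(1+t)$ for $t\ge0$, it also satisfies $|f|\le J_c(F)\lesssim\kappa|f|$.

Let $F[z,c]$ be the minimizer of $J_c$ on $\mathcal F(z,c)$. Comparison with $g_z+W$ gives
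$$|F[z,c]|\lesssim\kappa\|z\|+|c|/K. \tag{4}$$

**Lemma 5** *Let $(z,c)$ and $(z',c')$ be admissible, and let $1/K\le\beta\le1/2$. Suppose that a capacity $e$ satisfies*
$$\|z-z'\|_v\le e_v,\qquad|c_v-c'_v|\le\beta c'_v+e_v\qquad\text{for all }v.$$
*Then for every $F\in\mathcal F(z,c)$ there is $F'\in\mathcal F(z',c')$ with*
$$|F'-F|\lesssim\beta|F|+\kappa^2|e|,\qquad J_{c'}(F')-J_c(F)\lesssim\kappa\beta|F|+\kappa^3|e|.$$

**Proof:** For $0<\lambda\le\beta$, let $S_\lambda$ be the set of all nodes. For $\lambda>\beta$, let $S_\lambda$ be the union of the subtrees $T_v$ with $e_v\ge\lambda c'_v$. These sets decrease with $\lambda$. Summing over tops gives
$$c'(S_\lambda)\le|e|/\lambda,\qquad c(S_\lambda)\le3|e|/\lambda\qquad(\beta<\lambda\le1). \tag{5}$$
Put $\lambda_v=\sup\{\lambda:v\in S_\lambda\}\ge\beta$. If $\lambda_v$ is finite, then
$$c'_v>0,\qquad e_v\le\lambda_vc'_v,\qquad c_v\le(1+2\lambda_v)c'_v. \tag{6}$$

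Write $F=f+W$ and $f^+=f+g_{z'-z}$. Let $f^\lambda$ be obtained by grafting into $f^+$ the restriction of $g_{z'}$ to the arcs of $S_\lambda$. Define
$$f'=8\int_0^{1/8}f^\lambda\,d\lambda,\qquad W'=W(c'),\qquad F'=f'+W'.$$
Clearly $\partial f'=z'$.

*Feasibility.* Fix $v$. For $\lambda<\lambda_v$ we have $f^\lambda(T_v)\le8c'_v$. This settles the case $\lambda_v\ge1/8$. Otherwise (6) gives
$$f^+(T_v)\le Ac_v+8e_v\le A(1+3\lambda_v)c'_v .$$
For $\lambda>\lambda_v$, grafting adds at most
$$16\,c'(S_\lambda\cap T_v)\le16e_v/\lambda\le16\lambda_vc'_v/\lambda$$
to the cost in $T_v$. Integrating, and using $\lambda_v\ge1/K$, we get
$$\frac{f'(T_v)}{c'_v}\le64\lambda_v+(1-8\lambda_v)A(1+3\lambda_v)+128\kappa\lambda_v\le A+\lambda_v(64-5A+128\kappa)\le A .$$

*Distance.* We have $|f^+-f|\le2|e|$ and $|g_{z'}|\le2|f^+|$. By Lemma 3, $|f^\lambda-f^+|\lesssim|f|+|e|$ for $\lambda\le\beta$. By Lemma 3 and (5), $|f^\lambda-f^+|\lesssim A|e|/\lambda$ for $\beta<\lambda\le1/8$. Therefore $|f'-f|\lesssim\beta|f|+\kappa^2|e|$. Also $|W'-W|\le\beta|W'|+|e|/K$, which gives $|W'-W|\le2\beta|W|+2|e|/K$. This proves the first estimate.

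*Entropy.* Put $l_a=\ln(F_a/W_a)$ and $l'_a=\ln(F'_a/W'_a)$. Then
$$J_{c'}(F')-J_c(F)=\sum_a(F'_a-F_a)l'_a+\sum_aF_a(l'_a-l_a).$$
By (3), the first sum is $\lesssim\kappa|F'-F|$, and each term of the second is $\lesssim\kappa F_a$. If $F_a>0$ and $v=v(a)$ has $\lambda_v<1$, then (6) gives the better bound
$$F_a(l'_a-l_a)=F_a\ln\frac{F'_a}{F_a}+F_a\ln\frac{c_v}{c'_v}\le|F'_a-F_a|+2\lambda_vF_a .$$
Finally, by (3) and (5),
$$\sum_aF_a\min(1,\lambda_{v(a)})=\int_0^1F(S_\lambda)\,d\lambda\lesssim\beta|F|+\kappa^2|e|.$$
Together these give the second estimate. □

For $z\in X$, let $c^z$ be the capacity $v\mapsto\|z\|_v$, and define $\sigma(z)=\sqrt{F[z,c^z]}$.

**Lemma 6** *For all $z,z'\in X$ we have $\partial(\sigma(z)^2)=z$, $\|\sigma(z)\|_2^2\lesssim\kappa\|z\|$, and*
$$\|\sigma(z)-\sigma(z')\|_2^2\lesssim\kappa^3\Big(\|z-z'\|+\frac{\|z\|+\|z'\|}K\Big).$$

**Proof:** The first two claims follow from (3). Let $\eta$ be the right side of the third. Put $F=\sigma(z)^2$ and $G=\sigma(z')^2$, and write $J,J'$ for the corresponding entropies. Apply Lemma 5 in both directions, with $e=c^{z-z'}$ and $\beta=1/K$. It turns $F$ into some $F'\in\mathcal F(z',c^{z'})$, and $G$ into some $G'\in\mathcal F(z,c^z)$. Since $F$ is a minimizer,
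$$J'(F')\le J(F)+O(\eta)\le J(G')+O(\eta)\le J'(G)+O(\eta).$$
First-order optimality of $G$ gives $J'(F')-J'(G)\ge\mathrm{KL}(F',G)$. Thus $\mathrm{KL}(F',G)\lesssim\eta$. Since also $|F'-F|\lesssim\eta$, the claim follows from (2). □

## 4 Smoothing along a Markov chain

In this section we prove Theorem 2, and we keep its notation. Translate $Y$ so that $0\in Y$. Then all its points have norm at most $\Lambda\sqrt K$. A function on $Y$ written without an argument under $\mathbb E$ is evaluated at $x_0$. We write $\mathbb E_0$ for expectation given $x_0$.

### 4.1 Averaging the square roots

For an integer $\tau\ge1$, define
$$w_\tau=\frac1\tau\sum_{t=0}^{\tau-1}\Pi^t\sigma,\qquad z_\tau=\partial(w_\tau^2),\qquad\xi_\tau=\kappa^3\Lambda\sqrt\tau .$$
Thus $z_\tau$ maps $Y$ to $X$, and $z_1$ is the identity.

**Lemma 7** *With $w=w_\tau$, $z=z_\tau$ and $\xi=\xi_\tau$, we have*
$$\mathbb E\|w\|_2^2\lesssim K\xi,\qquad\mathbb E\|w(x_1)-w(x_0)\|_2^2\lesssim\xi/\tau,\qquad\mathbb E\|\Pi w-w\|_2^2\lesssim\xi/\tau^2,$$
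$$\mathbb E\|z(x_0)-x_0\|\lesssim\xi,\qquad\mathbb E\|\Pi z-z\|\lesssim\xi/\tau .$$

**Proof:** Write $\sigma_t=\sigma(x_t)$ and $\omega=w(x_0)$. Lemma 6 and hypothesis 3 give $\mathbb E\|\sigma_t-\sigma_0\|_2^2\lesssim\xi$ for $0\le t\le\tau$. By convexity $\mathbb E\|\omega-\sigma_0\|_2^2\lesssim\xi$, and so
$$\mathbb E\|\sigma_t-\omega\|_2^2\lesssim\xi\qquad(0\le t\le\tau). \tag{7}$$

The first estimate holds because $\mathbb E\|w\|_2^2\le\mathbb E\|\sigma\|_2^2\lesssim\kappa\Lambda\sqrt K$. For the second, each eigenvalue $\theta\in[0,1]$ of $\Pi$ satisfies
$$(1-\theta)\Big(\frac1\tau\sum_{t<\tau}\theta^t\Big)^2\le\frac{1-\theta^\tau}\tau .$$
Hence $\mathbb E\|w(x_1)-w(x_0)\|_2^2\le\mathbb E\|\sigma_\tau-\sigma_0\|_2^2/\tau$. The third follows from $(\Pi w-w)(x_0)=\mathbb E_0(\sigma_\tau-\sigma_0)/\tau$.

For the fourth, the variance identity gives
$$\omega^2=\frac1\tau\sum_{t<\tau}\mathbb E_0\big[\sigma_t^2-(\sigma_t-\omega)^2\big].$$
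Apply $\partial$ and subtract $x_0$. Since $\partial(\sigma_t^2)=x_t$, hypothesis 3 and (7) bound the expected norm by $\Lambda\sqrt\tau+O(\xi)\lesssim\xi$.

For the fifth, write
$$\mathbb E_0\big[w(x_1)^2\big]-\omega^2=\mathbb E_0\big[(w(x_1)-\omega)^2\big]+\frac1\tau\mathbb E_0\big[2\omega(\sigma_\tau-\sigma_0)\big].$$
The first term has expected $\ell_1$ norm $\lesssim\xi/\tau$. In the second,
$$2\omega(\sigma_\tau-\sigma_0)=\sigma_\tau^2-\sigma_0^2-(\sigma_\tau-\omega)^2+(\sigma_0-\omega)^2 .$$
By hypothesis 3 and (7), the image of this vector under $\partial$ has expected norm $\lesssim\xi$. □

### 4.2 Flows for slowly varying maps

The difference $z_\tau-z_{2\tau}$ has small expected norm, but the flows $w_\tau^2$ and $w_{2\tau}^2$ that define it may be expensive. The next lemma replaces them by a cheap flow that still varies slowly.

In it, $V(x)$ assigns a vector in $\mathbb R^2$ to each arc. The notation $\|\cdot\|_{2,v}$ stands for the Euclidean norm restricted to the arcs of $T_v$.

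**Lemma 8** *Let $1\le\tau\le K/2$ and $\xi>0$. Suppose that $y:Y\to X$ and $V$ satisfy $\|y(x)\|_v\le\|V(x)\|_{2,v}^2$ for all $x\in Y$ and all $v$, and that*
$$\mathbb E\|V\|_2^2\le K\xi,\qquad\mathbb E\|V(x_1)-V(x_0)\|_2^2\le\xi/\tau,\qquad\mathbb E\|\Pi V-V\|_2^2\le\xi/\tau^2,$$
$$\mathbb E\|y\|\le\xi,\qquad\mathbb E\|\Pi y-y\|\le\xi/\tau .$$
*Then there are flows $F(x)$ with $\partial F(x)=y(x)$ such that*
$$\mathbb E|F|\lesssim\kappa\xi,\qquad\mathbb E\big\|\sqrt{F(x_1)}-\sqrt{F(x_0)}\big\|_2^2\lesssim\kappa^3\xi/\tau .$$

**Proof:** Put $c_v(x)=\|V(x)\|_{2,v}^2$ and $F(x)=F[y(x),c(x)]$. The bound on $\mathbb E|F|$ follows from (4). Let $\Phi(x)=J_{c(x)}(F(x))$.

Let $\bar y,\bar c,\bar F$ be the expectations of $y(x_1),c(x_1),F(x_1)$ given $x_0$. The pair $(\bar y,\bar c)$ is admissible by convexity. Also $\bar F\in\mathcal F(\bar y,\bar c)$, because the constraints and $W$ are linear. Define the capacities
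$$\gamma_v=\mathbb E_0\|V(x_1)-V(x_0)\|_{2,v}^2,\qquad e_v=\gamma_v+2\tau\|(\Pi V-V)(x_0)\|_{2,v}^2+\|\bar y-y(x_0)\|_v .$$
Then $\mathbb E|\gamma|\le\xi/\tau$ and $\mathbb E|e|\le4\xi/\tau$. Expanding the square gives
$$|\bar c_v-c_v(x_0)|\le2\sqrt{c_v(x_0)}\,\|(\Pi V-V)(x_0)\|_{2,v}+\gamma_v\le\frac{c_v(x_0)}{2\tau}+e_v .$$

Apply Lemma 5 with $\beta=1/(2\tau)$, passing from $(\bar y,\bar c)$ to $(y(x_0),c(x_0))$. It gives
$$\Phi(x_0)\le J_{\bar c}(\bar F)+O\big(\kappa|\bar F|/\tau+\kappa^3|e|\big).$$
By stationarity $\mathbb E\Phi(x_1)=\mathbb E\Phi(x_0)$ and $\mathbb E|\bar F|=\mathbb E|F|$. Hence
$$\mathbb E\big[\Phi(x_1)-J_{\bar c}(\bar F)\big]\lesssim\kappa^3\xi/\tau . \tag{8}$$

Define $G_a=\bar F_a\,c_{v(a)}(x_1)/\bar c_{v(a)}$. Arcs with $\bar c_{v(a)}=0$ carry no flow and are omitted. Then $\mathbb E_0G=\bar F$, and substituting in the definition of KL gives
$$\mathbb E_0\,\mathrm{KL}(F(x_1),G)=\mathbb E_0\Phi(x_1)-J_{\bar c}(\bar F).$$
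So (2) and (8) yield
$$\mathbb E\big\|\sqrt{F(x_1)}-\sqrt G\big\|_2^2\lesssim\kappa^3\xi/\tau . \tag{9}$$

Next we compare $G$ with $\bar F$. A nonnegative random variable $Z$ with $b^2=\mathbb EZ^2$, $b\ge0$, satisfies
$$\mathbb E(Z-b)^2=2b(b-\mathbb EZ)\le2\operatorname{Var}Z .$$
Apply this to $Z=\|V(x_1)\|_{2,v}$, given $x_0$. Its variance is at most $\min(\bar c_v,\gamma_v)$. Therefore
$$\mathbb E_0\big\|\sqrt G-\sqrt{\bar F}\big\|_2^2\le2\sum_a\bar F_a\min\Big(1,\frac{\gamma_{v(a)}}{\bar c_{v(a)}}\Big)\le2\int_0^1\bar F(S_\lambda)\,d\lambda,$$
where $S_\lambda$ is now the union of the subtrees $T_v$ with $\gamma_v>\lambda\bar c_v$. By (3), $\bar F(S_\lambda)\le(A+1)|\gamma|/\lambda$. Using the trivial bound $|\bar F|$ for $\lambda\le1/K$, the integral is $\lesssim|\bar F|/K+\kappa^2|\gamma|$. Its expectation is $\lesssim\kappa^2\xi/\tau$.

Together with (9), this gives $\mathbb E\|\sqrt{F(x_1)}-\sqrt{\bar F}\|_2^2\lesssim\kappa^3\xi/\tau$. Put $\varphi=\sqrt F$. Since $\bar F$ is a function of $x_0$, the left side is at least
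$$\mathbb E\|\varphi(x_1)-\Pi\varphi(x_0)\|_2^2=\langle\varphi,(1-\Pi^2)\varphi\rangle_m\ge\langle\varphi,(1-\Pi)\varphi\rangle_m=\tfrac12\mathbb E\|\varphi(x_1)-\varphi(x_0)\|_2^2 .$$
The inequality holds because $\Pi$ is positive semidefinite. □

### 4.3 Summing the pieces

**Proof of Theorem 2:** Let $\tau^*$ be the largest power of two that is at most $K/2$. For each power of two $\tau<\tau^*$, put
$$y_\tau=z_\tau-z_{2\tau},\qquad V_\tau=(w_\tau,w_{2\tau}).$$
Also put $y_{\tau^*}=z_{\tau^*}$ and $V_{\tau^*}=(w_{\tau^*},0)$. The maps $y_\tau$ sum to $z_1$, which is the identity.

For $\tau<\tau^*$ we have $y_\tau=\partial(w_\tau^2-w_{2\tau}^2)$, so $\|y_\tau\|_v\le\|V_\tau\|_{2,v}^2$. The same inequality holds for $\tau^*$. Lemma 7 supplies the other hypotheses of Lemma 8, with $\xi=O(\xi_\tau)$. For the bound on $\mathbb E\|y_{\tau^*}\|$ we also use $\|x_0\|\le\Lambda\sqrt K\le2\Lambda\sqrt{\tau^*}$.

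Let $F_\tau$ be the flows given by Lemma 8. By (2), Cauchy–Schwarz, and hypotheses 1 and 2,
$$\mathbb E\|y_\tau(x)-y_\tau(x')\|\le\mathbb E|F_\tau(x)-F_\tau(x')|\lesssim\Big(\frac{\kappa^3\xi_\tau}\tau\Big)^{1/2}(\kappa\xi_\tau)^{1/2}=\kappa^5\Lambda .$$
There are $O(\kappa)$ values of $\tau$. Summing over them gives $\mathbb E\|x-x'\|\lesssim\kappa^6\Lambda$. □

## 5 Conclusions

We have shown that, in fixed dimension, any $n$ images under EMD can be represented by Euclidean vectors with distortion $\sqrt{\log n}$, up to a factor polynomial in $\log\log n\Delta$. The logarithmic lower bound for the whole space therefore does not apply to collections of size polynomial in $\Delta$.

The geometry of $\mathbb R^k$ enters only through Lemma 1. For any network of depth $D$, the same proof embeds every $n$-point subset of $X$ into $\ell_2$ with distortion $O(\sqrt{\log n}\,(\log D+\log\log n)^7)$. We have not tried to optimize the exponent $7$. We also do not know whether the factor $\sqrt{\log n}$ is needed when the target is $\ell_1$.

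## References

[AIK08] A. Andoni, P. Indyk, R. Krauthgamer. Earth mover distance over high-dimensional spaces. SODA, 2008.

[ALN08] S. Arora, J. R. Lee, A. Naor. Euclidean distortion and the sparsest cut. J. Amer. Math. Soc. 21, 2008. Numbering as in arXiv:math/0508154.

[Aro98] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM 45, 1998.

[Bal92] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. 2, 1992.

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.

[BI14] A. Bačkurs, P. Indyk. Better embeddings for planar Earth-Mover Distance over sparse sets. SoCG, 2014.

[Bou85] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J. Math. 52, 1985.

[Cha02] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.

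[CNR24] A. Chang, A. Naor, K. Ren. Random zero sets with local growth guarantees. Preprint, 2024.

[DLP13] J. Ding, J. R. Lee, Y. Peres. Markov type and threshold embeddings. Geom. Funct. Anal. 23, 2013.

[Enf69] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Ark. Mat. 8, 1969.

[GO26] C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.

[GORY26] C. Gartland, M. Ostrovskii, Y. Rabani, R. Young. $L_1$-distortion of Earth Mover Distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434.

[IT03] P. Indyk, N. Thaper. Fast image retrieval via embeddings. Workshop on Statistical and Computational Theories of Vision, 2003.

[JL84] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

[LLR95] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica 15, 1995.

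[LS93] N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica 13, 1993.

[MN04] M. Mendel, A. Naor. Euclidean quotients of finite metric spaces. Adv. Math. 189, 2004.

[Nas58] J. Nash. Continuity of solutions of parabolic and elliptic equations. Amer. J. Math. 80, 1958.

[NR25] A. Naor, K. Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. arXiv:2502.10543.

[NS07] A. Naor, G. Schechtman. Planar Earthmover is not in $L_1$. SIAM J. Comput. 37, 2007.

[RTG00] Y. Rubner, C. Tomasi, L. Guibas. The Earth Mover's Distance as a metric for image retrieval. Int. J. Comput. Vision 40, 2000.
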